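# Algorithmic Stability of Heavy-Tailed SGD without Dissipativity: A Phase Transition in the Tail Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient dynamics driven by $\alpha$-stable noise are a standard model for heavy-tailed stochastic gradient descent (SGD). For dissipative losses, they are known to be $O(1/n)$-stable uniformly in time, and the tail index affects only the constant. Whether dissipativity can be removed was left open. In this paper, we answer this question for smooth non-convex losses that grow like $\|\theta\|^q$ with $1\le q<2$. We determine the exact worst-case exponents of $n$, both for stability and for the generalization error, and both have a phase transition in $\alpha$. For coercive Lipschitz losses, both rates are $1/n$ if $\alpha>3/2$. If $1<\alpha<3/2$, the stability is $n^{-2(\alpha-1)+o(1)}$ and the generalization error is $n^{-(\alpha-1/2)+o(1)}$. Hence very heavy tails change the rate of generalization, and in this regime stability no longer gives the right rate. The upper bounds also hold in discrete time, with no discretization error. The lower bounds hold for the stationary distribution, already in dimension two.

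## 1 Introduction

Supervised learning seeks a parameter $\theta\in\mathbb R^d$ with small population risk $\mathbb E_{x\sim\mathcal D}f(\theta,x)$. Given an i.i.d. sample $X_n=(x_1,\dots,x_n)$, one typically runs SGD on the empirical risk
$$\hat F(\theta,X_n)=\frac1n\sum_{i=1}^nf(\theta,x_i).$$
The iterates of SGD can be heavy-tailed, and their tail index has been linked to the generalization error [1, 2]. A common model for this behavior is the stochastic differential equation (SDE)
$$d\theta_t=-\nabla\hat F(\theta_t,X_n)\,dt+d\mathrm L_t, \tag{1}$$
where $\mathrm L$ is an $\alpha$-stable Lévy process. Smaller $\alpha$ means heavier tails.

After a study of quadratic losses [3], Raj, Zhu, Gürbüzbalaban and Şimşekli [4] proved that (1) is $O(1/n)$-stable, uniformly in time, for dissipative non-convex losses. This is a heavy-tailed counterpart of the time-uniform bounds of [5]. Later work obtained time-uniform bounds for discrete-time noisy SGD [6], for stable noise in total variation [7], and for momentum [8]. Entropy methods give further bounds for (1), which become uniform in time under functional inequalities imposed on the law of the iterates [9, 10]. Generalization under moment conditions on the gradient noise is studied in [11].

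The non-convex $O(1/n)$ bounds in [4, 6, 7, 8] rely on dissipativity, which forces quadratic growth of the loss. This excludes all Lipschitz losses, as well as Lipschitz losses with a smoothed $\ell^q$ penalty, $q<2$. Removing dissipativity is the first open direction stated in [4]. Moreover, these bounds have the same rate for every $\alpha$. Their evidence that overly heavy tails harm generalization, as observed in [2, 3], is the size of a constant in an upper bound.

Without dissipativity, large jumps are followed by long excursions. For a Lipschitz loss, jumps of size $r$ occur at rate $r^{-\alpha}$, and the return takes time of order $r$. Such excursions occupy a fraction $r^{1-\alpha}$ of the time. Adding up one-step errors, as in Markov chain perturbation theory [12], would charge $r/n$ to each excursion. This leads to the rate $n^{-(\alpha-1)}$, which is slower than $1/n$ for every $\alpha<2$.

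We show that the correct charge is $\sqrt r/n$. For coercive Lipschitz losses, the resulting rates are as follows.

| Tail index | Stability | Generalization error |
|---|---|---|
| $3/2<\alpha<2$ | $n^{-1}$ | $n^{-1}$ |
| $\alpha=3/2$ | $n^{-1+o(1)}$ | $n^{-1+o(1)}$ |
| $1<\alpha<3/2$ | $n^{-2(\alpha-1)+o(1)}$ | $n^{-(\alpha-1/2)+o(1)}$ |

Our contributions are as follows.

- We prove time-uniform stability and generalization bounds for every growth exponent $q\in[1,2)$ and every $\alpha\in(1,2)$. They extend to the Euler–Maruyama scheme with constants independent of the step-size.
- We prove that both exponents are optimal. The difficulty is that the noise moves the iterate by $r^{1/\alpha}\gg\sqrt r$ during an excursion, which erases any running sum stored in $\theta$. We construct a smooth planar landscape on which (1) computes a recursive majority, and so moves its information to larger scales before the noise can erase it.
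- We show that convex losses have rate $1/n$ for every $\alpha\in(1,2)$. The slow phase therefore needs both heavy tails and non-convexity.

Several ingredients have precedents. Our growth condition is used for Langevin sampling in [13], and the moment threshold $\alpha+q-2$ appears in [14]. Square-root accumulation through the Hellinger distance is used for Gaussian noise in [15]. Splitting a compound Poisson part off a Lévy process is a standard coupling device [16], and gradient formulas by subordination are developed in [17]. The lower bound draws on the Galton board, flashing ratchets [18], and von Neumann's error correction by majority [19].

## 2 Notations and Technical Background

**Wasserstein distance.** The stationary laws below may have infinite mean. We therefore use the truncated distance
$$\mathcal W(\mu,\tilde\mu)=\inf\mathbb E\min(1,\|X-Y\|),$$
where the infimum is over couplings of $X\sim\mu$ and $Y\sim\tilde\mu$. It is at most the total variation (TV) distance. It equals $\sup|\mu(\phi)-\tilde\mu(\phi)|$ over $1$-Lipschitz $\phi:\mathbb R^d\to[0,1]$.

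**Algorithmic stability.** We write $X_n\cong\hat X_n$ if two datasets differ in one element. As in [4], generalization is measured by a surrogate loss $\ell(\theta,x)$. We take it to be $[0,1]$-valued and $1$-Lipschitz in $\theta$. For an algorithm with output $\theta(X_n)$, let
$$\mathrm{gen}(\theta)=\Big|\mathbb E\Big[\frac1n\sum_{i=1}^n\ell(\theta,x_i)-\int\ell(\theta,x)\,\mathcal D(dx)\Big]\Big|.$$
By [20, Theorem 2.2],
$$\mathrm{gen}(\theta)\le\sup_{X_n\cong\hat X_n}\mathcal W\big(\mathrm{Law}\,\theta(X_n),\mathrm{Law}\,\theta(\hat X_n)\big). \tag{2}$$

**Lévy processes.** Throughout, $\alpha\in(1,2)$ and $\mathbb Ee^{i\langle z,\mathrm L_t\rangle}=e^{-t\|z\|^\alpha}$. The Lévy measure is $\nu(dz)=c_{d,\alpha}\|z\|^{-d-\alpha}dz$. We use three standard facts:

- $\mathbb P(\sup_{t'\le t}\|\mathrm L_{t'}\|>x)\le Ctx^{-\alpha}$.
- $\mathrm L_t/t\to0$ almost surely.
- $\mathrm L$ is a Brownian motion run along an independent $\alpha/2$-stable subordinator. The largest jump of the subordinator on $[0,t]$ is distributed as $t^{2/\alpha}$ times a positive variable with all negative moments.

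## 3 Main Results

We first state the assumptions and the upper bounds for (1). We then show that their exponents cannot be improved, and finally turn to discrete time.

### 3.1 Assumptions

Fix $q\in[1,2)$, $s\in[0,q-1]$ and $m,K>0$. Let $\mathcal F$ be the class of $C^2$ functions $F:\mathbb R^d\to\mathbb R$ with
$$\|\nabla^2F\|\le K,\qquad\|\nabla F(\theta)\|\le K(1+\|\theta\|)^{q-1},\qquad\langle\nabla F(\theta),\theta\rangle\ge m\|\theta\|^q-K.$$

**Assumption 1.** For all $\theta,x,\hat x$, we have $\|\nabla f(\theta,x)-\nabla f(\theta,\hat x)\|\le K(1+\|\theta\|)^s$.

**Assumption 2.** For every $x$, we have $f(\cdot,x)\in\mathcal F$.

The class $\mathcal F$ is convex, so it contains every empirical risk. Assumption 2 implies Assumption 1 with $s=q-1$, after doubling $K$. A smooth Lipschitz loss plus the penalty $\lambda\sum_j(1+\theta_j^2)^{q/2}$ satisfies both assumptions with $s=0$. Here any $\lambda>0$ works if $q>1$, and any large enough $\lambda$ works if $q=1$.

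Some confinement is necessary. For $f(\theta,x)=x\theta_1$, neighboring runs drift apart by order $t/n$, which eventually exceeds the noise $t^{1/\alpha}$.

The rates are governed by
$$\bar q=2+2s-q,\qquad\zeta=\frac{\alpha+q-2}{\bar q},\qquad\omega(\rho)=\begin{cases}\rho,&\zeta>1/2,\\ \rho\log(e/\rho),&\zeta=1/2,\\ \rho^{2\zeta},&\zeta<1/2.\end{cases}$$
The critical value $\zeta=1/2$ corresponds to
$$\alpha_c=3+s-\tfrac32q.$$
Lipschitz losses have $q=1$ and $s=0$, so $\zeta=\alpha-1$ and $\alpha_c=3/2$.

All runs start at a fixed $\theta_0$. The constants in the upper bounds depend only on $d,\alpha,q,s,m,K$ and $\theta_0$.

### 3.2 Continuous-Time Dynamics

For each potential in $\mathcal F$, the law of $\theta_t$ converges to a unique invariant law (Lemma 7). We denote a sample from it by $\theta_\infty$.

**Theorem 1.** *Let $F,\tilde F\in\mathcal F$ satisfy $\|\nabla F(\theta)-\nabla\tilde F(\theta)\|\le K\rho(1+\|\theta\|)^s$ with $\rho\in(0,1]$. Let $\theta_t$ and $\tilde\theta_t$ solve (1) with these potentials. Then*
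$$\sup_{t\in[0,\infty]}\mathcal W(\mathrm{Law}\,\theta_t,\mathrm{Law}\,\tilde\theta_t)\le C\,\omega(\rho).$$
*In particular, under Assumptions 1 and 2, the bound for neighboring datasets is $C\omega(1/n)$.*

Under Assumption 2 alone, the rate is thus $1/n$ for $\alpha>2-q/2$. As $q\to2$, this threshold tends to $1$, which is where the constant of [4] diverges.

**Generalization bound.** For $\alpha<\alpha_c$, the generalization error is polynomially smaller than the bound given by (2).

**Theorem 2.** *Under Assumptions 1 and 2, for every $\mathcal D$ and $n\ge2$,*
$$\sup_{t\in[0,\infty]}\mathrm{gen}(\theta_t)\le C\begin{cases}n^{-1},&\zeta>1/2,\\ n^{-1}\log n,&\zeta=1/2,\\ n^{-\zeta-1/2}(\log n)^{1/2-\zeta},&\zeta<1/2.\end{cases}$$

**Convex losses.** Convexity removes the slow phase.

**Proposition 3.** *If $F$ is convex in Theorem 1, the bound holds with $C\rho$ in place of $C\omega(\rho)$, for every $\alpha\in(1,2)$.*

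### 3.3 Infeasibility of Faster Rates

**Theorem 4.** *Let $d\ge2$. There are $m,K>0$ such that the following holds for every $\delta>0$ and all large $n$.*

*(i) There are a smooth loss satisfying Assumptions 1 and 2, and datasets $X_n\cong\hat X_n$, whose invariant laws satisfy*
$$\mathcal W(\mu,\hat\mu)\ge n^{-\min(1,\,2\zeta)-\delta}.$$

*(ii) There are a smooth loss satisfying Assumptions 1 and 2, a distribution $\mathcal D$ and a surrogate loss with*
$$\mathrm{gen}(\theta_\infty)\ge n^{-\min(1,\,\zeta+1/2)-\delta}.$$

The losses depend on $n$, but the constants $m$ and $K$ do not. Hence the worst-case exponents over the class are exactly $\min(1,2\zeta)$ for stability and $\min(1,\zeta+\frac12)$ for generalization.

Gaussian noise has no slow phase at stationarity. Its invariant density is proportional to $e^{-\hat F}$, which changes by $O(1/n)$ in TV between neighboring datasets throughout our class.

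### 3.4 Discrete-Time Dynamics

Consider the Euler–Maruyama scheme
$$\theta_{t+\eta}=\theta_t-\eta\nabla\hat F(\theta_t,X_n)+\mathrm L_{t+\eta}-\mathrm L_t,\qquad t\in\eta\mathbb N. \tag{3}$$

**Theorem 5.** *Theorems 1 and 2 hold for (3), for every $\eta\in(0,1]$, with constants independent of $\eta$.*

In contrast to the discrete-time bound of [4], there is no additive term $\eta^{2/\alpha-1}$.

## 4 Conclusion

We determined the time-uniform stability and generalization exponents of $\alpha$-stable gradient dynamics for losses of sub-quadratic growth. Above an explicit critical tail index, the rate $1/n$ survives without dissipativity. Below it, heavier tails give strictly worse rates, and stability and generalization have different exponents.

**Future directions.** We did not track the dependence on $d$. The lower bounds lose a factor $n^{o(1)}$ and are proved only for the SDE with $d\ge2$. It would also be useful to treat mini-batch gradients and to decide whether specific neural networks exhibit the slow phase.

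## Appendix A. Background on the Constructions

### A.1 Splitting the noise

We treat (1), which is the case $\eta=0$, together with (3). If $\eta>0$, all times are grid times, and the arrival times of jumps are rounded up to the grid. Put $\beta=\alpha/(2-q)>1$, and let $c_0,C_0$ be the constants of Lemma 6.

Fix a probability density $\pi$ on the unit ball such that $\sqrt\pi$ is smooth on $\mathbb R^d$. Let $\pi_r$ be its dilation by $r$. Then
$$\|\sqrt{\pi_r(\cdot+z)}-\sqrt{\pi_r}\|_{L^2}\le C\|z\|/r. \tag{4}$$
We have $\nu\ge\lambda_1\pi_{r_1}+\lambda_2\pi_{r_2}$ if $r_1$ is small given $\lambda_1$, and $\lambda_2$ is small given $r_2$. Hence $\mathrm L$ is an independent sum of a Lévy process $Z$ and two compound Poisson processes. We call their jumps *small marks* and *large marks*.

The *environment* $\mathcal E$ consists of $Z$ and the arrival times of the marks. It does not include their values.

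Cut time into *windows* $(kw,(k+1)w]$. For window $k$, define
$$Y_k^0=\sup_t\|Z_t-Z_{kw}\|+r_1\#\{\text{small marks}\},\qquad Y_k=Y_k^0+r_2\#\{\text{large marks}\},$$
$$\xi_k=\frac{C_0(1+Y_k)^{2-q}}{c_0w}.$$
Then $\mathbb EY_k\le Cw^{1/\alpha}+2(\lambda_1r_1+\lambda_2r_2)w$. Fix $\lambda_1>4\beta(K+1)$, then take $r_1$ small and $w$ large. For any $r_2$, a small enough $\lambda_2$ then gives
$$C_0(1+\mathbb EY_k)\le c_0w/2,\qquad\|\theta_0\|^{2-q}\le c_0w.$$
If $\eta>0$, we take $w$ to be a multiple of $\eta$ in a fixed interval of length one. The $\xi_k$ are i.i.d., with $\mathbb E\xi_k\le1/2$ and $\mathbb P(\xi_k>x)\le Cx^{-\beta}$.

Define the queue $Q_0=0$, $Q_{k+1}=(Q_k+\xi_k-1)_+$. By Lemma 6 and induction,
$$\|\theta_{kw}\|^{2-q}\le c_0w(1+Q_k),\qquad\|\theta_t\|^{2-q}\le c_0w(1+Q_k+\xi_k)\ \text{ in window }k. \tag{5}$$
This holds for all values of the marks, even if the potential switches between members of $\mathcal F$. Given $\mathcal E$, we call the states attained in this way *reachable*.

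Window $k$ is *mixing* if $Q_k=0$, it contains exactly one large mark, and $Y_k^0\le c_0w/C_0$. The last two conditions are independent of the earlier windows and have probability at least some $p_0>0$. The time of that large mark is a *mixing time*.

At a mixing time, the state equals the large mark plus a vector that does not depend on the mark. By Lemma 6, this vector is bounded independently of $r_2$. We choose $r_2$ so large that, by (4), the following holds.

**(M)** Given $\mathcal E$, the laws at a mixing time started from any two earlier reachable states are within $1/2$ in TV.

Let $S$ be the first mixing window with index at least $1$. Put
$$\Xi=S+1+\sum_{k\le S}\xi_k+\sum_ge^{2(K+1)g},$$
where $g$ runs over the lengths of the pieces into which the small marks cut $[0,(S+1)w]$.

For fixed $t$, the mixing times cut $[0,t]$ into *blocks*, which we number $i=0,1,\dots$ backwards from $t$. Let $\Xi_i$ be the variable $\Xi$ computed from the window in which block $i$ starts. Set $\Xi_i=0$ if there is no block $i$.

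### A.2 Combs and testers

Fix a small absolute constant $\gamma\le10^{-3}$ and exponents $1/\alpha<a<a'<\alpha^{-1/2}$. We call a smooth function $W(u,y)$ *admissible* if its Hessian is bounded and $|\partial_uW|,|\partial_yW|\le\gamma$. For $\sigma\in(0,1]$, consider the planar dynamics
$$du=(1-\partial_uW)\,dt+\sigma\,d\mathrm L^1,\qquad dy=-\partial_yW\,dt+\sigma\,d\mathrm L^2. \tag{6}$$
The coordinate $u$ acts as a clock. The *exit point* of a strip $0\le u\le b$ is the position at the first time that $u\ge b$.

Let $g$ be smooth, odd and nondecreasing, with $g(y)\ge y/2$ on $[0,1]$ and $g=1$ on $[1,\infty)$. For $h>4$, define the $h$-periodic function $U_h$ by
$$U_h(0)=0,\qquad U_h'=\gamma g\ \text{ on }[-h/4,h/4],\qquad U_h'(y+h/2)=-U_h'(y).$$
Its minima $h\mathbb Z$ are the *floors*, and its maxima $h/2+h\mathbb Z$ are the *ridges*.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[0.05,0.95]$ and equal to $1$ on $[0.1,0.9]$, with $|\chi'|\le30$. A *comb of pitch $h$* is a translate of
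$$\chi(u/b)\,U_h(y),\qquad0\le u\le b:=100h/\gamma.$$
Its *plateau* is the region $0.1b\le u\le0.9b$.

Put $\Lambda=6401/(32\gamma)$ and $\Omega_h=[0,h^{a'}]\times[-h^{a'},h^{a'}]$.

**Definition.** A *tester* of pitch $h$ and tolerance $\delta_0$ consists of:

- potentials $W_\varepsilon=W_0+\varepsilon V$ that are $h$-periodic in $y$, supported in $0<u<\Lambda h$, and admissible for $|\varepsilon|\le1$;
- an offset $y_*$ with $|y_*|\le h/8$;
- a function $p:[-1,1]\to[0,1]$ and an interval $I=[\varepsilon_-,\varepsilon_+]\subset[-1,1]$ with $p(\varepsilon_+)-p(\varepsilon_-)\ge1/2$.

They must have the following property.

**(T)** Let $|\varepsilon|\le1$. Start (6) anywhere in $\Omega_h$, with any admissible potential that equals $W_\varepsilon$ on $0\le u\le\Lambda h$. Then the exit point lies in $(\Lambda h,y_*+h/2)+\Omega_h$ with probability at least $p(\varepsilon)-\delta_0$. It lies in $(\Lambda h,y_*-h/2)+\Omega_h$ with probability at least $1-p(\varepsilon)-\delta_0$.

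A tester thus distinguishes $\varepsilon_-$ from $\varepsilon_+$ in time of order $h$, and it records the answer at spatial scale $h$. Lemma 9 constructs testers with $|I|$ close to $h^{-1/2}$.

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorems 1, 2 and 5

The argument covers all $\eta\in[0,1]$. By Lemma 7(c), it suffices to treat finite $t$. We condition on $\mathcal E$.

**Step 1: one block.** Run both dynamics through block $i$ from the same reachable state. Observe them at the times of the small marks and, if $i\ge1$, at the mixing time that ends the block. This gives two Markov chains. By (5), all reachable states in the block satisfy $1+\|\theta\|\le\bar r:=C\Xi_i^{1/(2-q)}$.

Consider one transition of duration $g$ from a common state. Leave out its final mark, and use the same values for all other marks. By Grönwall's inequality, the two resulting states differ by at most $K\rho\bar r^se^{(K+1)g}$. Now add the final mark. By (4) and convexity, the squared Hellinger distance between the two transition laws is at most $C\rho^2\bar r^{2s}e^{2(K+1)g}$.

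These bounds are uniform over reachable states. The Hellinger affinity of the two chains is therefore at least the product of the one-step lower bounds, so the squared distances add. Hence the TV distance at the last observation is at most
$$C\rho\,\bar r^s\,\Xi_i^{1/2}\le C\rho\,\Xi_i^{\iota},\qquad\iota:=\frac{\bar q}{2(2-q)}.$$
For $i=0$, the displacement between the last observation and $t$ obeys the same bound. So the bound holds in $\mathcal W$ at time $t$.

**Step 2: all blocks.** Replace $F$ by $\tilde F$ one block at a time. By (M), an error present at the end of block $i\ge1$ is halved in TV at each of the $i-1$ later mixing times. Therefore
$$\mathcal W\big(\mathrm{Law}(\theta_t\mid\mathcal E),\mathrm{Law}(\tilde\theta_t\mid\mathcal E)\big)\le\min(1,\rho\Theta),\qquad\Theta:=C\sum_{i\ge0}2^{-i}\Xi_i^\iota. \tag{7}$$
The variable $\Theta$ depends on the environment, but not on the potentials.

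**Step 3: averaging.** Note that $(\beta-1)/\iota=2\zeta$. By Lemma 7(a),
$$\mathbb E\big[\Xi\min(1,\rho\Xi^\iota)\big]\le C\sum_{j\ge0}2^{j(1-\beta)}\min(1,\rho2^{j\iota})\le C\omega(\rho).$$
Lemma 7(b) now gives, for every $\rho\in(0,1]$,
$$\mathbb E\min(1,\rho\Theta)\le C\sum_{i\ge0}(i+1)\,\omega(2^{-i}\rho)\le C\omega(\rho). \tag{8}$$
Together with (7), this proves the stability bound.

**Step 4: generalization.** The environment is independent of the data, so we may bound the generalization error conditionally on it. By (2) and (7), the conditional error is at most $\Theta/n$.

Given $\mathcal E$, the output also lies in a ball of radius $C\Xi_0^{1/(2-q)}$, whatever the data. By Lemma 7, this radius is at most $n^C$ except with probability $C/n$. Apply Hoeffding's inequality on a $1/n$-net of that ball. This bounds the conditional error by $Cu_n$, where $u_n=\sqrt{(\log n)/n}$.

Taking the smaller of the two bounds and using (8), we obtain
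$$\mathrm{gen}(\theta_t)\le\frac Cn+Cu_n\,\mathbb E\min\Big(1,\frac\Theta{nu_n}\Big)\le\frac Cn+Cu_n\,\omega\Big(\frac1{\sqrt{n\log n}}\Big).$$
This is the claimed bound in all three cases. ∎

### B.2 Proof of Proposition 3

Let $P_t$ be the semigroup of $F$. By approximation, it suffices to consider a $1$-Lipschitz $C^1$ test function $\phi$ with values in $[0,1]$. Pathwise variation of constants gives
$$|\mathbb E\phi(\tilde\theta_t)-\mathbb E\phi(\theta_t)|\le K\rho\int_0^t\mathbb E\Big[(1+\|\tilde\theta_{t-\tau}\|)^{q-1}\,\|\nabla P_\tau\phi(\tilde\theta_{t-\tau})\|\Big]d\tau. \tag{9}$$

Since $F$ is convex, its flow is $1$-Lipschitz in the initial point. Condition on the subordinator, and integrate by parts in the Gaussian variable attached to its largest jump on $[0,\tau]$. Hölder's inequality then gives, for $G\in C_b^1$ and $p>1$,
$$\|\nabla P_\tau G(x)\|\le C_p\,\tau^{-1/\alpha}\big(P_\tau|G|^p(x)\big)^{1/p}.$$
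In particular, $\|\nabla P_\tau\phi\|\le C\tau^{-1/\alpha}$.

If $\tau\ge C(1+\|x\|)^{2-q}$, take $G=P_\tau\phi-P_\tau\phi(\theta_0)$. The two estimates in Lemma 7(c) give $P_\tau|G|(x)\le C\tau^{1-\beta}$. Hence $\|\nabla P_{2\tau}\phi(x)\|\le C\tau^{-1/\alpha-(\beta-1)/p}$.

Split the expectation in (9) according to these two cases, and use the tail bound of Lemma 7(c). For $\tau\ge1$, the integrand is at most
$$C\tau^{-1/\alpha}\big(\tau^{-(\alpha-1)/(2-q)}+\tau^{-(\beta-1)/p}\big).$$
For $\tau\le1$, it is at most $C\tau^{-1/\alpha}$. We have $2-q\le1$, $\beta\ge\alpha$ and $\alpha+1/\alpha>2$. The integral over $(0,\infty)$ is therefore finite when $p$ is close to $1$. ∎

### B.3 Proof of Theorem 4

Let $\Phi(\theta)=\frac2q(1+\|\theta\|^2)^{q/2}$.

**Step 1: a reduction.** Suppose that $F_\varepsilon$ is affine in $\varepsilon$, belongs to $\mathcal F$ for $|\varepsilon|\le1+B$, and satisfies
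$$\|\nabla F_\varepsilon(\theta)-\nabla F_{\varepsilon'}(\theta)\|\le\frac{K|\varepsilon-\varepsilon'|}{2B}(1+\|\theta\|)^s.$$
Let $\mu_\varepsilon$ be its invariant law. Put $H(\varepsilon)=\mu_\varepsilon(\phi)$ for a $1$-Lipschitz $\phi$ with values in $[-1,1]$. Suppose that $H(\varepsilon_+)-H(\varepsilon_-)\ge D$, where $I=[\varepsilon_-,\varepsilon_+]\subset[-1,1]$.

Take an integer $k$ with $\Delta:=|I|/(2k)\le B/n$. For $\varepsilon_*\in I$, the loss
$$f(\theta,x)=F_{\varepsilon_*+n\Delta x}(\theta),\qquad x\in[-1,1],$$
satisfies both assumptions. Its empirical risk is $F_{\varepsilon_*+\Delta\sum_ix_i}$.

By telescoping, some $\varepsilon_*$ has $H(\varepsilon_*+\Delta)-H(\varepsilon_*-\Delta)\ge D/k$. The datasets $(\pm1,0,\dots,0)$ then give
$$\mathcal W(\mu,\hat\mu)\ge D/(2k). \tag{10}$$

For generalization, let the $x_i$ be uniform signs and let $\ell(\theta,x)=(1+x\phi(\theta))/2$. Put $\bar H(\varepsilon)=\mathbb EH(\varepsilon+\Delta\sum_{i\ge2}x_i)$. The generalization error equals $|\bar H(\varepsilon_*+\Delta)-\bar H(\varepsilon_*-\Delta)|/4$. By Theorem 1 and the concavity of $\omega$, we have $|\bar H-H|\le C\omega(\Delta\sqrt n/B)$ on $I$. Telescoping $\bar H$ shows that, for some $\varepsilon_*$,
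$$\mathrm{gen}(\theta_\infty)\ge D/(8k)\qquad\text{provided that}\qquad C\omega(\Delta\sqrt n/B)\le D/4. \tag{11}$$

If $\zeta\ge1/2$, take
$$F_\varepsilon=\tfrac{1+\varepsilon}2\Phi(\cdot-e_1)+\tfrac{1-\varepsilon}2\Phi(\cdot+e_1),\qquad B=1,\quad I=[-1,1],\quad k=n.$$
The laws $\mu_{\pm1}$ are distinct translates of each other, so $D$ can be taken to be a positive constant. Then (10) and (11) give lower bounds $c/n$.

From now on, $\zeta<1/2$. This implies $\alpha+q-2<1$.

**Step 2: placing a tester at radius $r$.** Let $r\to\infty$, and put
$$z=re_1,\qquad v=\|\nabla\Phi(z)\|\asymp r^{q-1},\qquad T=r/v\asymp r^{2-q},\qquad\sigma=1/v\le1.$$
Fix a small $\delta_1>0$ with $(1-\delta_1)a'>a$. Apply Lemma 9 with $N$ large and $h_0\asymp T^{\delta_1}$. It gives a tester of pitch $h=T^{1-\delta_1}$ with
$$|I|\le CT^{-1/2+2\delta_1}. \tag{12}$$
Immediately before this tester, place a comb of pitch $2h$ with floors $2h\mathbb Z$. From here on, $W_\varepsilon$ denotes the sum of the two.

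Use the coordinates $u=(r-\theta_1)/v$ and $y=\theta_2/v$. Let $\mathcal B_j$ be the ball of radius $j\kappa r$ about $z$. Let $\psi$ be a smooth cutoff at scale $\kappa r$, equal to $1$ on $\mathcal B_1$ and to $0$ outside $\mathcal B_2$. Writing $\Phi_z$ for the tangent affine function of $\Phi$ at $z$, define
$$F_\varepsilon=\Phi+\psi\cdot\big(\Phi_z-\Phi+v^2W_\varepsilon(u,y)\big).$$
For small absolute constants $\kappa,\gamma$ and large $r$, the bounds in Lemma 9 give
$$\|\nabla F_\varepsilon-ve_1\|\le v/100\quad\text{on }\mathcal B_{10},\qquad\text{for }|\varepsilon|\le2v. \tag{13}$$
They also bound the Hessian of $F_\varepsilon$ and give $\|\nabla F_\varepsilon-\nabla F_{\varepsilon'}\|\le C|\varepsilon-\varepsilon'|\mathbf 1_{\mathcal B_2}$. Since $r^s\le v$, Step 1 applies with $B=r^s$ and with $m,K$ independent of $r$ and $\delta_1$. Inside $\mathcal B_1$, the pair $(u,y)$ follows (6), and the other coordinates have no drift.

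Let $\psi_1$ be a $[0,1]$-valued, $O(1/r)$-Lipschitz function that equals $1$ within distance $\kappa r/20$ of $z-\frac12\kappa re_1$ and vanishes beyond distance $\kappa r/10$. Our test function is
$$\phi(\theta)=\psi_1(\theta)\sin\big(\pi(y-y_*)/h\big).$$

**Step 3: one excursion.** Let $t_1=CT$, with $c_0t_1\ge(3r)^{2-q}$. For $\|x\|\le2r$, put
$$J_\pm(x)=\mathbb E_x\int_0^{t_1}\phi(\theta_t)\,dt\qquad\text{under }F_{\varepsilon_\pm}.$$
Let $\mathcal S$ be the part of $\mathcal B_2$ occupied by the strips of the comb and the tester. Its thickness is $O(vh)=o(r)$. Let $\mathcal S'$ be its $\sqrt{vhr}$-neighborhood, so that $\nu(\mathcal S')=o(r^{-\alpha})$. Let $\mathcal B'$ be the ball of radius $\kappa r/40$ about $z+\frac12\kappa re_1$. We claim that
$$J_+-J_-\ge-o(T)\ \text{ outside }\mathcal S',\qquad J_+-J_-\ge cT\ \text{ on }\mathcal B'. \tag{14}$$

Drive both runs with the same noise. With probability $1-o(1)$, the noise is bounded by $T^a$ on $[0,t_1]$. The runs agree until they hit $\mathcal S$. After that, by (13), they move in direction $-e_1$ with slope at most $1/50$, up to an error $o(r)$, until $\theta_1\le r-3\kappa r$. By Lemma 6, this happens before $t_1$, and they do not return to the support of $\phi$.

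If the hitting point is more than $\kappa r/4$ from the first axis, both runs subsequently miss the support of $\phi$. Their integrals then agree.

Otherwise, since $x\notin\mathcal S'$, (13) shows that the runs reached $\mathcal S$ from the side $\theta_1>r$. The overshoot in $u$ is at most $2T^a\le h^{a'}$. The runs then stay in $\mathcal B_1$ until they have passed the support of $\phi$. By Lemma 8(a), the comb aligns $y$ with $2h\mathbb Z$.

By (T), the sine factor at the exit of the tester is $1+o(1)$ with probability at least $p(\varepsilon)-\delta_0-o(1)$. It is $-1+o(1)$ with probability at least $1-p(\varepsilon)-\delta_0-o(1)$. Afterwards $y$ changes by only $o(h)$.

For both runs, the subsequent integral of $\psi_1$ equals $\mathcal I+o(T)$. Here $\mathcal I\ge0$ is its value along the straight line from the hitting point. The conditional expected difference is therefore at least $(1-4\delta_0)\mathcal I-o(T)$. For $x\in\mathcal B'$, we have $\mathcal I\ge cT$. This proves (14).

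**Step 4: the invariant law.** Let $r_*=r^{1-\delta_1}$. Let $\nu_*$ be the restriction of $\nu$ to $\{\|x\|>r_*\}$, and let $\lambda_*\asymp r_*^{-\alpha}$ be its mass. For small $\delta_1$, we have $\lambda_*t_1\to0$.

Let $\theta^*$ be the dynamics with the jumps larger than $r_*$ removed, and put
$$\mathcal R_\pm(x)=\mathbb E_x\int_0^\infty e^{-\lambda_*t}\phi(\theta_t^*)\,dt.$$
Decomposing the stationary process at its last jump larger than $r_*$ gives
$$H(\varepsilon_\pm)=\int\mathcal R_\pm\,d(\mu_{\varepsilon_\pm}*\nu_*). \tag{15}$$

Over time $t_1$, each coordinate of the truncated noise, divided by $r_*$, has a bounded exponential moment. By Doob's inequality, its oscillation is at most $r^{1-\delta_1/2}$ on every interval of length $t_1$ in $[0,r^3]$, except with super-polynomially small probability. On this event, Lemma 6 shows that a path started in $\|x\|\le2r$ has norm $o(r)$ throughout $[t_1,r^3]$. A path started in $\|x\|\le r/2$ does not meet the support of $\phi$ before time $r^3$. Consequently:

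- For $\|x\|\le r/2$, we have $|\mathcal R_\pm(x)|\le r^{-10}$.
- For $\|x\|\le2r$, we have $\mathcal R_\pm(x)=J_\pm(x)+o(T)$.
- For $\|x\|>2r$, the value $\mathcal R_\pm(x)$ is a discounted average over the point of entry into the ball of radius $2r$. That point lies outside $\mathcal S'$, and its joint law with the entry time does not depend on $\varepsilon$.

In particular, $|\mathcal R_\pm|\le CT$ everywhere. The density of $\nu_*$ has bounded variation. By scaling and Lemma 7(c),
$$\|\mu_\varepsilon*\nu_*-\nu_*\|_{\rm TV}\le Cr_*^{-\alpha}\int\min\Big(1,\frac{\|x\|}{r_*}\Big)\mu_\varepsilon(dx)\le Cr_*^{-\alpha-(\alpha+q-2)}.$$
This is $o(r^{-\alpha})$ for small $\delta_1$. Finally, $\nu(\mathcal B')\asymp\nu(\|x\|>r/2)\asymp r^{-\alpha}$. Combining these facts with (14) and (15), we obtain
$$H(\varepsilon_+)-H(\varepsilon_-)\ge cTr^{-\alpha}\ge c'r^{-\bar q\zeta}=:D.$$

**Step 5: choice of $r$.** By (12), $|I|/B\le Cr^{-\bar q/2+2\delta_1}$.

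For (i), choose $r$ with $r^{\bar q/2-2\delta_1}=Cn$, and take $k=1$. Then (10) gives $\mathcal W(\mu,\hat\mu)\ge cn^{-2\zeta-O(\delta_1)}$.

For (ii), choose $r=n^{1/\bar q}$, so that $D=c'n^{-\zeta}$. Take $k=\lceil C_1n|I|/B\rceil$. Then $\omega(\Delta\sqrt n/B)\le C_1^{-2\zeta}n^{-\zeta}$, so (11) applies when $C_1$ is large. Since $k\le Cn^{1/2+O(\delta_1)}$, it gives $\mathrm{gen}(\theta_\infty)\ge cn^{-\zeta-1/2-O(\delta_1)}$.

Taking $\delta_1$ small enough completes the proof. ∎

## Appendix C. Technical Lemmas

**Lemma 6.** *There are $c_0,C_0>0$, depending only on $q,m,K$, with the following property. Let $\eta\in[0,1]$, and let the potential vary in time within $\mathcal F$. If the driving path satisfies $\sup_{t_0\le\tau\le t}\|\mathrm L_\tau-\mathrm L_{t_0}\|\le Y$, then*
$$\|\theta_t\|^{2-q}\le\big(\|\theta_{t_0}\|^{2-q}-c_0(t-t_0)\big)_++C_0(1+Y)^{2-q}.$$

*Proof.* Let $[\tau]$ be $\tau$ rounded down to the grid, with $[\tau]=\tau$ if $\eta=0$. Put $\vartheta_\tau=\theta_{t_0}-\int_{t_0}^\tau\nabla F(\theta_{[\tau']})\,d\tau'$. Then
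$$\|\vartheta_\tau-\theta_{[\tau]}\|\le Y+K(1+\|\theta_{[\tau]}\|)^{q-1}.$$
Since $q<2$, this is an arbitrarily small fraction of $\|\vartheta_\tau\|$ once $\|\vartheta_\tau\|\ge C(1+Y)$ with $C$ large. In that region, $\langle\nabla F(\theta_{[\tau]}),\vartheta_\tau\rangle\ge\frac m2\|\vartheta_\tau\|^q$. So $\|\vartheta_\tau\|^{2-q}$ decreases there at rate at least $c_0=(2-q)m/2$. We conclude from $\|\theta_t\|\le\|\vartheta_t\|+Y$ and the subadditivity of $x\mapsto x^{2-q}$. ∎

**Lemma 7.** *In the setting of Section A.1, the following hold uniformly in $t$ and $\eta$.*

*(a) $\mathbb P(\Xi>x)\le Cx^{-\beta}$.*

*(b) $\mathbb E\varphi(\Xi_i)\le C(i+1)\,\mathbb E[\Xi\,\varphi(\Xi)]$ for every $\varphi\ge0$ with $\varphi(0)=0$.*

*(c) $\mathbb P(\|\theta_t\|>r)\le Cr^{-(\alpha+q-2)}$. If $t\ge C(1+\|x\|)^{2-q}$, the laws at time $t$ started from $x$ and from $\theta_0$ are within $Ct^{1-\beta}$ in TV. The law of $\theta_t$ converges in TV to a unique invariant law.*

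*Proof.* For any initial value $Q_0$, the queue recursion gives
$$\#\{1\le k\le j:Q_k=0\}\ge j-\sum_{k<j}\xi_k-Q_0. \tag{16}$$
Each zero of the queue gives a mixing window with conditional probability at least $p_0$. Apply (16) at $\min(S,j)$, use Wald's identity, and let $j\to\infty$. This gives $\mathbb ES\le C(1+Q_0)$.

Fix $p\in(1,\min(\beta,2))$ and a small $\epsilon>0$. The variable $\min(\xi_k,\epsilon j)$ has variance at most $C(\epsilon j)^{2-p}$. Bennett's inequality therefore gives, for large $j$,
$$\mathbb P\Big(\sum_{k\le j}\min(\xi_k,\epsilon j)>\frac{3j}4\Big)\le(C_\epsilon j^{1-p})^{1/(5\epsilon)}\le Cj^{-\beta}. \tag{17}$$

(a) Besides the event in (17), we exclude three events, each of probability $O(j^{-\beta})$.

- Some $k\le S$ has $\xi_k>\epsilon j$. This has probability at most $(\mathbb ES+1)\,\mathbb P(\xi_0>\epsilon j)$.
- None of the first $\lceil j/4\rceil$ positive zeros of the queue gives a mixing window. This has probability at most $(1-p_0)^{j/4}$.
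- The sum of $e^{2(K+1)g}$ over the gaps in $[0,(j+1)w]$ exceeds $Cj$. There are $O(j)$ gaps except with exponentially small probability. Before rounding, they are i.i.d. exponential of rate $\lambda_1$, so the summands have a moment of order $2\beta$. The Marcinkiewicz–Zygmund inequality gives the bound.

Outside these events, (16) forces $S\le j$, and then $\Xi\le Cj$.

(b) Let $S^{(i)}$ be the $i$-th mixing window with positive index, and let $t$ lie in window $k_t$. Suppose that block $i$ starts in window $k$. Then $Q_k=0$, and the $(i+1)$-th mixing window after $k$ has index at least $k_t$. By the Markov property at $k$,
$$\mathbb E\varphi(\Xi_i)\le\sum_{k\le k_t}\mathbb E\big[\varphi(\Xi)\mathbf 1\{S^{(i+1)}\ge k_t-k\}\big]\le\mathbb E\big[\varphi(\Xi)(S^{(i+1)}+1)\big].$$
The queue is bounded right after a mixing window. Hence $S^{(i+1)}-S$ has conditional mean at most $Ci$, given the windows up to $S$. Since $S+1\le\Xi$, the claim follows.

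(c) By (5), $\|\theta_t\|^{2-q}\le C\Xi_0$. The tail bound follows from (a) and (b), because $(2-q)(\beta-1)=\alpha+q-2$.

For the second claim, start the queue at $Q_0=\|x\|^{2-q}/(c_0w)$, so that (5) holds for both runs. Let $j=\lfloor t/w\rfloor-1$, which is at least $8Q_0$. By (17) and a union bound, $\sum_{k\le j}\xi_k\le3j/4$ except with probability $Cj^{1-\beta}$. By (16), the queue then has at least $j/8$ zeros. Property (M) bounds the TV distance by $Cj^{1-\beta}+(1-p_0/2)^{j/8}$.

Tightness and the Feller property give an invariant law. The TV estimate gives its uniqueness and the convergence. ∎

In the last two lemmas, $A>0$ is fixed. "With high probability" (w.h.p.) means with probability tending to $1$ as $h\to\infty$. The convergence is uniform over $\sigma\in[h^{-A},1]$, admissible potentials and the allowed starting points.

**Lemma 8.** *Let $W$ be admissible and equal to $\chi(u/b)U_h(y)$ on $0\le u\le b$. Start (6) at $(u_0,y_0)$ with $0\le u_0\le h^{a'}$.*

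*(a) W.h.p., the exit point has $u\le b+2h^a$, and its $y$-coordinate is within $3\sigma h^a$ of a floor. If $y_0$ is within $h/4$ of a ridge, this floor is adjacent to that ridge.*

*(b) If $y_0$ is at distance at least $h^{a'}$ from the ridges, this floor is w.h.p. the one nearest to $y_0$. Distance $\sigma h^{a'}$ suffices if $W=0$ on $-h^{a'}\le u\le0$.*

*(c) There is a law $\varpi$, depending only on $h$ and $\sigma$, with the following property. If $|y_0|\le h^{a'}$, then the law of $(u,y)$ at a suitable stopping time is within $o(1)$ of $\varpi$ in TV. W.h.p. this time precedes the exit and has $u=3b/5+o(b)$.*

*Proof.* W.h.p., $\|\mathrm L_t\|\le h^a$ for all $t\le3b$. On this event, $u$ advances at a speed between $1/2$ and $3/2$, up to an error $2h^a$. The overshoot is at most $2h^a$. After time $2h^a$, the path stays in $u\ge0$. Before that time, $y$ moves by $O(h^a)$, and only by $O(\sigma h^a)$ in the special case of (b).

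*Focusing.* Put $\tilde y=y-\sigma\mathrm L^2$. Suppose that $\tilde y$ is at distance $\mathsf d\ge2\sigma h^a$ from all floors and ridges. Then it moves towards the nearest floor at speed at least $\frac\gamma4\chi(u/b)\min(1,\mathsf d)$. So it comes within $2\sigma h^a$ of that floor after at most $2h/\gamma+O(\log h)$ time units on the plateau, and it stays there until the exit. Since $b=100h/\gamma$, the plateau is long enough. This proves (b), and it proves (a) unless $y_0$ is within $h^{a'}$ of a ridge.

*Leaving a ridge.* In the remaining case, the same estimate keeps $\tilde y$ between the two adjacent floors, up to $2\sigma h^a$. It suffices to show that $y$ reaches distance $h^{a'}$ from the ridge early on the plateau.

After $u$ first passes $b/5$, let $\tau$ be the first time at which $y$ is at distance at least $\sigma\log h$ from the ridge. This happens no later than the next jump of $\mathrm L^2$ of size at least $2\log h$, hence w.h.p. within time $o(h)$. By the strong Markov property and $\mathrm L_t/t\to0$, w.h.p.
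$$|\mathrm L^2_{\tau+t}-\mathrm L^2_\tau|\le\tfrac12\log h+\tfrac\gamma8t\qquad\text{for all }t\ge0.$$
By symmetry, assume that $y_\tau$ lies above the ridge. Let $z_t$ be the height of $y_{\tau+t}$ above the ridge, minus $\sigma(\mathrm L^2_{\tau+t}-\mathrm L^2_\tau)$. While $z_t\ge\sigma(\log h+\gamma t/4)$, the height is at least $z_t/2$. Until the height reaches $h^{a'}$, we then have
$$\dot z_t\ge\tfrac\gamma2\min(1,z_t/2)\ge\gamma\sigma/2.$$
So the lower bound on $z_t$ persists, and the height reaches $h^{a'}$ within time $O(h^{a'}+\log h)=o(h)$. This proves (a).

*Forgetting.* Let $\tau_1$ be the first time that $u\ge b/5$, and put $\tau_2=\tau_1+(2b/5-u_{\tau_1})_+$. W.h.p., on $[\tau_1,\tau_2+b/5]$ the path stays on the plateau with $|y|\le2h^{a'}$. There it solves
$$du=dt+\sigma\,d\mathrm L^1,\qquad dy=-\gamma g(y)\,dt+\sigma\,d\mathrm L^2. \tag{18}$$
W.h.p., $\tau_2-\tau_1=(1+o(1))b/5$. By scaling, $u_{\tau_2}$ is therefore within $o(1)$ in TV of $2b/5+\sigma\mathrm L^1_{b/5}$.

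Apply the focusing estimate on the last $Ch^{a'}$ time units before $\tau_2$, where the noise increments are w.h.p. at most $h^{aa'}$. It gives $|y_{\tau_2}|\le3\sigma h^{aa'}=o(\sigma h^{1/\alpha})$.

Now run (18) for time $b/5$ from $(u_{\tau_2},y_{\tau_2})$ and from $(u_{\tau_2},0)$, with the same noise. Since $g$ is nondecreasing, the distance between the runs does not grow. At the largest jump of the subordinator, use a maximal coupling of the two Gaussian increments instead. Their standard deviation is of order $\sigma h^{1/\alpha}$ in probability, so the runs merge w.h.p.

Hence (c) holds at time $\tau_2+b/5$. The law $\varpi$ is that of (18) at time $b/5$, started from $(2b/5+\sigma\mathrm L^1_{b/5},0)$ with independent driving noise. ∎

**Lemma 9.** *Let $N\ge2$ be an integer, and put $M=400N^2$ and $\delta_0=1/(100M)$. For all large $h_0$, all $\sigma\in[h_0^{-A},1]$ and all $j\ge0$, there is a tester of tolerance $\delta_0$ and pitch $h=(6401M)^jh_0$ with $|I|=2N^{-j}$. For an absolute constant $C$, it satisfies*
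$$|W_0|\le\gamma h,\qquad\|\nabla^2W_0\|\le C,\qquad|V|\le\sigma\gamma h,\qquad\|\nabla V\|\le2\sigma\gamma,\qquad\|\nabla^2V\|\le C\sigma.$$

*Proof.* Each tester consists of three consecutive strips, of total length $\Lambda h$:

1. a comb of pitch $h$ with floors $h\mathbb Z$;
2. an admissible, $h$-periodic *inner part* of length $b'=h/(32\gamma)$;
3. a comb of pitch $h$ with a ridge at $y_*$.

*Property (T) holds for every inner part.* By Lemma 8, the path w.h.p. leaves the first comb with $|y|\le3\sigma h^a$. By admissibility alone, the inner part w.h.p. moves $y$ by at most $2\gamma b'+o(h)=h/16+o(h)$. So the path enters the last comb within $h/4$ of $y_*$. By Lemma 8(a), it exits w.h.p. in one of the two sets in (T).

Define $p(\varepsilon)$ as the probability of the upper exit for the potential $W_\varepsilon$ and the initial law $\varpi$. From $\varpi$, the path w.h.p. exits without visiting $u<0$, so the potential outside the tester is irrelevant. Lemma 8(c) now gives (T) for all $h$ above a threshold.

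This threshold does not depend on the inner part. In particular, errors do not accumulate from one level to the next. It remains to arrange $p(\varepsilon_+)-p(\varepsilon_-)\ge1/2$.

*Level $0$.* Take $y_*=0$, $I=[-1,1]$, and the inner part
$$-\varepsilon\sigma\chi(u/b')\,U_h(y+h/4),$$
with $u$ measured from the start of its strip. It is admissible because $480\gamma^2\le\gamma$. For $|y|\le h/8$, it produces the lateral drift $\varepsilon\sigma\gamma\chi(u/b')$.

For $\varepsilon=\pm1$, the path therefore enters the last comb w.h.p. with $\pm y\ge c\sigma h$. The potential vanishes within a distance of order $h$ of the boundaries between the strips, so the special case of Lemma 8(b) applies. Thus $p(1)\to1$ and $p(-1)\to0$ as $h_0\to\infty$.

*Induction step.* Suppose that a tester of pitch $h'$ is given, with offset $y_*'$, function $p'$ and interval $I'$. Cut $I'$ into $N$ equal parts. One of them, $I=[\varepsilon_-,\varepsilon_+]$, satisfies
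$$p'(\varepsilon_+)-p'(\varepsilon_-)\ge1/(2N).$$
Let $\bar p$ be the midpoint of these two values, and put $h=6401Mh'$. Then $b'=M\Lambda h'$.

As the inner part, take $M$ consecutive copies of the given tester. Each is shifted laterally by $y_*'+h'/2$ relative to the previous one. By periodicity, both exits of a copy are valid entrances to the next. Set
$$y_*=My_*'+Mh'(\bar p-\tfrac12),\qquad\text{so that}\qquad|y_*|\le Mh'\le h/8.$$

For large $h_0$, we have $3h^a\le(h')^{a'}$, so the path w.h.p. enters the first copy correctly. By (T) and the strong Markov property, the $M$ outcomes can be coupled with i.i.d. Bernoulli$(p'(\varepsilon))$ variables, with failure probability at most $2M\delta_0=1/50$. If $\Sigma$ is the number of upper exits, the path enters the last comb with
$$y-y_*=h'(\Sigma-M\bar p)+O\big((h')^{a'}\big).$$

For $\varepsilon=\varepsilon_\pm$, the mean of the Bernoulli sum differs from $M\bar p$ by at least $M/(4N)=5\sqrt M$, with sign $\pm$. By Chebyshev's inequality, the sum is within $4\sqrt M$ of its mean except with probability $1/64$. Hence $\pm(y-y_*)\ge h'\ge h^{a'}$ with probability at least $0.95$. Lemma 8(b) then gives $p(\varepsilon_+)\ge0.9$ and $p(\varepsilon_-)\le0.1$.

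Finally, all the combs and level-$0$ inner parts occupy disjoint strips, and only the latter depend on $\varepsilon$. The stated bounds hold on each strip, and hence everywhere. ∎
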